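# A Short Proof of Asymptotic Normality for Bagged Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bagged posterior ("BayesBag") guards against overconfidence under misspecification by averaging posteriors over bootstrap resamples. Huggins and Miller derived its normal limit from a uniform expansion of the log-likelihood, a Donsker theorem for the bootstrap, and the Bernstein–von Mises theorem for misspecified models. We give a short proof that needs none of these, using an elementary exponential inequality integrated over the parameter. The proof gives convergence in total variation, requires only second moments, and replaces root-$N$ concentration by consistency. The convergence holds in probability, and almost surely when the Taylor remainders vanish at a logarithmic rate. A counterexample shows that the almost sure conclusion, as originally stated, is false without some additional condition.

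**Keywords:** Bagging; Bernstein–von Mises theorem; Bootstrap; Model misspecification; Self-normalization.

## 1. Introduction

When a model is misspecified, the spread of the posterior need not match the sampling variability of its center, so credible sets can be far too small (Kleijn and van der Vaart, 2012). One remedy is to bag the posterior (Bühlmann, 2014; Huggins and Miller, 2024). Given data $X_{1:N}$, draw $X^*_{1:M}$ from them with replacement and define the *bagged posterior*

$$
\Pi_N^* := \mathbb E\{\Pi(\cdot\mid X^*_{1:M})\mid X_{1:N}\},
$$

where $\Pi(\cdot\mid X^*_{1:M})$ is the standard posterior computed from the resample. The main theorem of Huggins and Miller (2024, Theorem 4.1) says that $\Pi_N^*$ is asymptotically normal. Its limiting covariance is proportional to the sum of the model-based and sandwich covariances.

Their proof, the only one we know of, rests on three substantial results:

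- an equicontinuity lemma for the empirical process (van der Vaart, 1998, Lemma 19.31);
- a Donsker theorem for the bootstrap (van der Vaart and Wellner, 1996, Theorem 3.6.3);
- the misspecified Bernstein–von Mises theorem (Kleijn and van der Vaart, 2012, Theorem 2.1).

In this paper, we replace all three by a two-line exponential inequality and one use of Hölder's inequality. The only limit theorems needed are the strong law of large numbers, the Lindeberg central limit theorem and, for almost sure convergence, the law of the iterated logarithm.

Our statement departs from the original in two ways, and we prove that both departures are forced. First, we require the prior density to be continuous and positive at the pseudo-true parameter. The original statement omits this condition, although its proof uses it through the theorem of Kleijn and van der Vaart. Second, the original hypotheses give convergence in probability, but they do not give the almost sure convergence that is claimed. We recover almost sure convergence, by the same proof, under a weak rate condition.

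Section 2 explains the idea. Section 3 states the theorem, Section 4 compares it with the original statement, and Section 5 discusses related work. Appendix A proves the theorem. Appendix B proves the negative results of Section 4 and is not used in Appendix A.

## 2. Motivation

### 2.1. Gaussian location model

Take the model $\mathcal N(\theta,J^{-1})$ with a flat prior, and data with finite variance. The posterior given a resample is $\mathcal N(\bar X^*_M,J^{-1}/M)$. Thus, a draw $\vartheta^*$ from the bagged posterior satisfies

$$
M^{1/2}(\vartheta^*-\bar X_N)=M^{1/2}(\bar X_M^*-\bar X_N)+W,
$$

where $W\sim\mathcal N(0,J^{-1})$ is independent of everything else. Asymptotic normality follows from the central limit theorem for a bootstrapped mean.

### 2.2. Integrating the remainder avoids uniformity

In a general model, the likelihood of the resample is a Gaussian likelihood multiplied by $e^{R}$, where $R$ is a sum of Taylor remainders. The usual approach bounds the supremum of $|R|$, which is where empirical process theory enters. However, it is enough to bound the *integral* of $e^{|R|}$ against the Gaussian. By Fubini's theorem, this can be done one parameter value at a time.

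The apparent obstacle is that $R$ need not have exponential moments. But a sum of independent terms always has them once the sum of their squares is subtracted, and here that sum of squares is negligible.

## 3. Asymptotic normality of the bagged posterior

Let $X_1,X_2,\ldots$ be i.i.d. from $P_\circ$. Let $\ell_\theta:=\log p_\theta$ be the log-density of the model, indexed by an open set $\Theta\subseteq\mathbb R^D$. Write $\nu f:=\int f\,d\nu$, and let $\theta_\circ$ maximize $P_\circ\ell_\theta$. Unless stated otherwise, we assume that the posteriors are well defined and that the prior has a Lebesgue density $\pi_0$ that is continuous and positive at $\theta_\circ$.

Let $\mathbb P_N$ be the empirical distribution of $X_{1:N}$, and let $d$ denote total variation distance. Write $\dot\ell$ for the gradient of $\ell_\theta$ at $\theta_\circ$, and $I:=\operatorname{Cov}\dot\ell(X_1)$. With $J$ as in (iii) below, define

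$$
\Delta_N:=N^{1/2}J^{-1}(\mathbb P_N-P_\circ)\dot\ell,
\qquad
r_u:=\ell_{\theta_\circ+u}-\ell_{\theta_\circ}-u^\top\dot\ell+\tfrac12u^\top Ju .
$$

For $\vartheta^*\sim\Pi_N^*$, let $Q_N$ be the law of $N^{1/2}(\vartheta^*-\theta_\circ)-\Delta_N$ given $X_{1:N}$.

**Theorem 3.1.** *Assume the following.*

- (i) *$\ell_\theta(x)$ is jointly measurable, and for $P_\circ$-almost every $x$ it is differentiable in $\theta$ at $\theta_\circ$.*
- (ii) *For some $m$ with $P_\circ m^2<\infty$ and every $\theta$ near $\theta_\circ$, $|\ell_\theta-\ell_{\theta_\circ}|\le m\|\theta-\theta_\circ\|$ almost surely.*
- (iii) *$P_\circ(\ell_{\theta_\circ+u}-\ell_{\theta_\circ})=-\frac12u^\top Ju+o(\|u\|^2)$ as $u\to0$, for a symmetric matrix $J$.*
- (iv) *$J$ is invertible.*
- (v) *For some constants $\varepsilon_N\to0$, $\Pi_N^*(\|\theta-\theta_\circ\|>\varepsilon_N)\to0$ in probability.*
- (vi) *$M/N\to c\in(0,\infty)$.*

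*Let $Q:=\mathcal N\big(0,\;J^{-1}/c+J^{-1}IJ^{-1}/c\big)$. Then:*

**(a)** *$d(Q_N,Q)\to0$ in probability.*

**(b)** *$d(Q_N,Q)\to0$ almost surely, provided that* (v) *holds almost surely with $\varepsilon_N=N^{-1/4}$ and that, for all small $u\neq0$,*

$$
|r_u|\le\kappa(u)\,w\,\|u\|\ \text{ a.s.},\qquad |P_\circ r_u|\le\kappa(u)\|u\|^2, \tag{1}
$$

*where $w$ is a function with $P_\circ w^2\le1$ and $\kappa(u)\log\|u\|\to0$ as $u\to0$.*

The proof never uses the fact that $p_\theta$ integrates to one. Hence the theorem covers regression with random regressors, where $x=(y,z)$ and $\ell_\theta(x)=\log p_\theta(y\mid z)$.

Condition (1) asks for a logarithmic rate in the expansions (i) and (iii). By Taylor's theorem, it holds with $\kappa(u)=O(\|u\|)$ if $\ell_\theta$ has three derivatives near $\theta_\circ$, all bounded by a square-integrable function.

As an example, part (b) applies to the model of Section 2.1. There $r_u=0$, and almost surely $\mathbb E(\|\vartheta^*-\theta_\circ\|^2\mid X_{1:N})=O(N^{-1}\log\log N)$. Markov's inequality then gives the required form of (v).

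## 4. Limits of almost sure convergence

Huggins and Miller assume (i), (iii), (iv) and (vi), along with stronger forms of (ii) and (v):

- (ii′) $P_\circ m^{2+\delta}<\infty$ for some $\delta>0$, and $|\ell_\theta-\ell_{\theta'}|\le m\|\theta-\theta'\|$ almost surely for all $\theta,\theta'$ near $\theta_\circ$.
- (v′) For almost every data sequence, $\Pi^*_N(\|\theta-\theta_\circ\|>C_N/M^{1/2})\to0$ whenever $C_N\to\infty$.

Their conclusion is that $Q_N\to Q$ weakly, almost surely.

Condition (v′) implies that (v) holds almost surely with $\varepsilon_N=N^{-1/4}$. So, under their hypotheses and the condition on the prior, Theorem 3.1 gives their limit in total variation. It does so in probability, and almost surely under (1). The next result shows that the statement without these qualifications is false.

**Proposition 4.1.** *In each of the following cases, there is a model satisfying* (i), (ii′), (iii), (iv), (v′) *and* (vi) *for which, almost surely, $Q_N$ does not converge weakly to $Q$:*

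1. *condition (1) holds, but the prior density vanishes at $\theta_\circ$;*
2. *the prior is uniform.*

*In both models, $\ell_\theta(X_1)$ is infinitely differentiable in $\theta$, and $J$ equals the expected negative Hessian at $\theta_\circ$.*

The gap in the original argument is that it conditions on the data sequence and then uses an expansion of the log-likelihood that holds only in probability. There is also a separate reason to replace (v′) by (v).

**Proposition 4.2.** *If* (i)–(iv) *and* (vi) *hold and $I\ne0$, then* (v′) *fails.*

Thus, the original hypotheses can hold only when the score vanishes almost surely. Both parts of Theorem 3.1 apply to nondegenerate models. Moreover, since $\Delta_N$ is bounded in probability, part (a) shows that the in-probability version of (v′) follows from consistency.

## 5. Discussion

We close by relating the argument to earlier work and noting what it gains.

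### 5.1. Bernstein–von Mises theorems

Restricting a posterior to a ball and comparing it with a Gaussian is classical; see van der Vaart (1998, Chapter 10) and Kleijn and van der Vaart (2012). For posteriors without bagging, direct proofs are available when the Taylor remainder is controlled uniformly (Miller, 2021; Koers, Szabó and van der Vaart, 2023) or the log-likelihood is concave (Brunel, 2026). Neither property is assumed here.

Analogues of the theorem of Huggins and Miller have been given for bagged variational posteriors (Fan et al., 2025) and bagged martingale posteriors (Wang, Fong and Frazier, 2026). The last step of our proof is the central limit theorem for the bootstrapped mean (Bickel and Freedman, 1981), whose short verification we include.

### 5.2. Self-normalized exponential inequalities

Lemma A.1 below is not new. It is a version, with cruder constants, of an inequality of Delyon (2009); see also Bercu and Touati (2008). Integrating an exponential inequality over a parameter is the idea behind the method of mixtures (de la Peña, Klass and Lai, 2004) and PAC-Bayesian bounds. Audibert and Catoni (2010) use such bounds without exponential moment assumptions. Integrals of pointwise likelihood ratio bounds are also central to Ibragimov and Has'minskii (1981).

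Our contribution is to apply these ideas to the magnified Taylor remainder, conditionally on the bootstrap counts. One inequality then handles the sampling and the resampling together.

### 5.3. The benefits of the direct argument

Because the bound covers any shrinking neighborhood of $\theta_\circ$, no separate proof of root-$N$ concentration is needed. The argument also applies to the standard posterior, by taking $M=N$ and all counts equal to one. It then shows that consistency and (i)–(iv) imply the misspecified Bernstein–von Mises theorem. By comparison, the root-$N$ concentration result of Kleijn and van der Vaart assumes an exponential moment of $m$, a restriction discussed by Koers, Szabó and van der Vaart (2023). We do not claim that the logarithmic rate in (1) is optimal.

## References

Audibert, J.-Y. and Catoni, O. (2010). Linear regression through PAC-Bayesian truncation. arXiv:1010.0072.

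Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability* **18** 1848–1869.

Bickel, P. J. and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. *Annals of Statistics* **9** 1196–1217.

Brunel, V.-E. (2026). Bernstein–von Mises theorem for log-concave posteriors. arXiv:2602.10256.

Bühlmann, P. (2014). Discussion of Big Bayes Stories and BayesBag. *Statistical Science* **29** 91–94.

de la Peña, V. H., Klass, M. J. and Lai, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability* **32** 1902–1933.

Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. *Electronic Journal of Probability* **14** 752–779.

Fan, S., Ohn, I., Dunson, D. and Lin, L. (2025). Variational bagging: a robust approach for Bayesian uncertainty quantification. arXiv:2511.20594.

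Huggins, J. H. and Miller, J. W. (2024). Reproducible parameter inference using bagged posteriors. *Electronic Journal of Statistics* **18** 1549–1585. Our comparisons refer to the November 2023 version, arXiv:2311.02019.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory.* Springer.

Kleijn, B. J. K. and van der Vaart, A. W. (2012). The Bernstein–von-Mises theorem under misspecification. *Electronic Journal of Statistics* **6** 354–381.

Koers, G., Szabó, B. and van der Vaart, A. (2023). Misspecified Bernstein–von Mises theorem for hierarchical models. arXiv:2308.07803.

Miller, J. W. (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. *Journal of Machine Learning Research* **22** 1–53.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

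Wang, H., Fong, E. and Frazier, D. T. (2026). Bagged martingale posteriors: calibrated uncertainty quantification for predictive resampling. arXiv:2609.30622.

## Appendix A: Proof of the main theorem

Let $K_n$ be the number of times index $n$ is drawn in the resample. The vector $K_{1:N}$ is multinomial, sums to $M$, and is independent of the data. Write $\mathbb E^*$ for expectation given the data, and $\phi$ for the density of $\mathcal N(0,J^{-1})$. Throughout, $N$ is sufficiently large.

**Lemma A.1.** *If $Y_1,\ldots,Y_N$ are independent and square integrable, then*

$$
\mathbb E\exp\sum_{n}\big(Y_n-Y_n^2-\mathbb EY_n-\mathbb EY_n^2\big)\le1 .
$$

*Proof.* For real $y$, we have $e^{-y+y^2}(1+y+y^2)\ge(1-y+y^2)(1+y+y^2)=1+y^2+y^4\ge1$. Hence $\mathbb Ee^{Y_n-Y_n^2}\le1+\mathbb EY_n+\mathbb EY_n^2\le e^{\mathbb EY_n+\mathbb EY_n^2}$. Multiply over $n$. ∎

**Proof of Theorem 3.1.**

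*Step 1: The remainder for one observation.* Take difference quotients along the coordinate axes. By (i) and (ii), each coordinate of $\dot\ell$ is almost surely bounded by $m$. By dominated convergence and (iii), $P_\circ\dot\ell=0$, and so $P_\circ r_u=o(\|u\|^2)$. Since $\theta_\circ$ is a maximizer, (iii) and (iv) imply that $J$ is positive definite.

Enlarging $\varepsilon_N$ if necessary, assume $\varepsilon_N\ge N^{-1/4}$. Let $\omega_N(x)$ be the Lebesgue essential supremum of $|r_u(x)|/\|u\|$ over $\|u\|\le\varepsilon_N$. By Fubini's theorem and (ii), $\omega_N$ is measurable and almost surely at most $m+\|\dot\ell\|+1$. By (i), $\omega_N\to0$ almost surely, so $P_\circ\omega_N^2\to0$. We can therefore choose positive constants $\eta=\eta_N\to0$ such that, with $w_N:=\omega_N/\eta$,

$$
|r_u|\le\eta\,w_N\|u\|\ \text{ a.s.},\qquad |P_\circ r_u|\le\eta\|u\|^2,\qquad P_\circ w_N^2\le1 \tag{2}
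$$

for almost every $u$ with $\|u\|\le\varepsilon_N$. In case (b), we instead obtain (2) directly from (1), with $w_N=w$ and $\eta=o(1/\log N)$.

*Step 2: Factoring out the Gaussian.* Let $\Lambda$ be the law of $h=M^{1/2}(\theta-\theta_\circ)$ under $\Pi(\cdot\mid X^*_{1:M})$, and let $B:=\{h:\|h\|\le M^{1/2}\varepsilon_N\}$. Define

$$
T:=M^{-1/2}\sum_nK_nJ^{-1}\dot\ell(X_n),\qquad
R(h):=\sum_nK_n\,r_{h/\sqrt M}(X_n),\qquad
\Phi:=\mathcal N(T,J^{-1}).
$$

Up to an additive constant, the log-likelihood of the resample is exactly $h^\top JT-\frac12h^\top Jh+R(h)$. Hence $\Lambda(\cdot\mid B)$ has density $f/\Phi f$ with respect to $\Phi$, where

$$
f:=q\,e^{R}\,\mathbf 1_B,\qquad q(h):=\pi_0(\theta_\circ+h/M^{1/2})/\pi_0(\theta_\circ).
$$

By the condition on the prior, $a_N:=\sup_B|\log q|\to0$. Since $\Phi\big|f/\Phi f-f\big|=|1-\Phi f|\le\Phi|f-1|$, we have $d(\Lambda,\Phi)\le\Lambda(B^c)+\Phi|f-1|$. Using $|e^t-1|\le e^{|t|}-1$ on $B$ gives

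$$
d(\Lambda,\Phi)\le\Lambda(B^c)+2\Phi(B^c)+e^{a_N}\int_Be^{|R|}\,d\Phi-1. \tag{3}
$$

*Step 3: Integrating the remainder.* Define

$$
V:=2+\frac1M\sum_nK_n^2\{1+w_N(X_n)^2\},\qquad
Z:=\int_B\exp\big\{|R(h)|/\eta-V\|h\|^2\big\}\,dh .
$$

Condition on the counts, and apply Lemma A.1 to $Y_n=K_nr_{h/\sqrt M}(X_n)/\eta$ and to $-Y_n$. For almost every $h\in B$, (2) shows that the terms subtracted in the lemma sum to at most $(V-1)\|h\|^2$. Thus $\mathbb E\exp\{\pm R(h)/\eta-V\|h\|^2\}\le e^{-\|h\|^2}$, and by Fubini's theorem,

$$
\mathbb EZ\le2\int e^{-\|h\|^2}dh<\infty. \tag{4}
$$

Now write $e^{|R|}=\big(e^{|R|/\eta-V\|h\|^2}\big)^\eta\,e^{\eta V\|h\|^2}$, and apply Hölder's inequality with exponents $1/\eta$ and $1/(1-\eta)\le2$. The density of $\Phi$ is at most $\phi(0)$, and $\|h\|^2\le2\|T\|^2+2\|h-T\|^2$, so

$$
\int_Be^{|R|}\,d\Phi
\le\{\phi(0)Z\}^\eta\int e^{2\eta V\|h\|^2}\,\Phi(dh)
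\le\{\phi(0)Z\}^\eta\,e^{4\eta V\|T\|^2}\int e^{4\eta V\|y\|^2}\phi(y)\,dy. \tag{5}
$$

*Step 4: The error vanishes.* Since $P_\circ\dot\ell=0$,

$$
T=(M/N)^{1/2}\Delta_N+S,\qquad
S:=M^{-1/2}\sum_{j=1}^MJ^{-1}\{\dot\ell(X_j^*)-\mathbb P_N\dot\ell\}.
$$

This and the bound $\mathbb EK_n^2\le(M/N)(1+M/N)$ give

$$
\mathbb E^*\|T\|^2\le\tfrac MN\|\Delta_N\|^2+\mathbb P_N\|J^{-1}\dot\ell\|^2,
\qquad
\mathbb E^*V\le2+\big(1+\tfrac MN\big)(1+\mathbb P_Nw_N^2).
$$

In case (a), let $O_P$ and $o_P$ refer to the joint law of the data and the counts. Then $V$, $\|T\|^2$ and $Z$ have bounded means, so all three are $O_P(1)$.

In case (b), fix a data sequence outside a null set, and let $O_P$ and $o_P$ refer to the counts alone. Then $V=O_P(1)$ by the strong law, and $\|T\|^2=O_P(\log N)$ by the law of the iterated logarithm. Also $Z=O_P(N^2)$, because (4) implies that $\sum_NN^{-2}\,\mathbb E^*Z<\infty$ almost surely. Recall that $\eta\log N\to0$ in this case.

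In both cases, $\eta V(1+\|T\|^2)$ and $\eta\log(1+Z)$ are $o_P(1)$. Hence the right side of (5) is at most $1+o_P(1)$. Further, $\Phi(B^c)=o_P(1)$, since $B$ has radius at least $M^{1/2}N^{-1/4}$. Finally, $\Lambda(B^c)=o_P(1)$, since $\mathbb E^*\Lambda(B^c)$ is the quantity in (v). So (3) gives $d(\Lambda,\Phi)=o_P(1)$. As $d\le1$,

$$
\mathbb E^*d(\Lambda,\Phi)\to0\quad\text{in probability in case (a), and almost surely in case (b).} \tag{6}
$$

*Step 5: Averaging over resamples.* The map $h\mapsto(N/M)^{1/2}h-\Delta_N$ sends $\mathbb E^*\Lambda$ to $Q_N$. It sends $\mathbb E^*\Phi$ to the law $\widetilde Q_N$ with density

$$
y\mapsto(M/N)^{D/2}\,\mathbb E^*\phi\big((M/N)^{1/2}y-S\big). \tag{7}
$$

Hence $d(Q_N,\widetilde Q_N)\le\mathbb E^*d(\Lambda,\Phi)$.

Given the data, $S$ is a sum of $M$ i.i.d. centered vectors. By the strong law, almost surely, its covariance tends to $J^{-1}IJ^{-1}$ and $\|\dot\ell(X_n)\|^2/n\to0$. The latter implies $\max_{n\le N}\|\dot\ell(X_n)\|=o(M^{1/2})$, so the summands tend to zero uniformly. Lindeberg's theorem then shows that, almost surely, the conditional law of $S$ converges weakly to $\mathcal N(0,J^{-1}IJ^{-1})$.

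Since $\phi$ is bounded and uniformly continuous, (7) converges at every $y$ to the density of $Q$. By Scheffé's lemma, $d(\widetilde Q_N,Q)\to0$ almost surely. Together with (6), this proves (a) and (b). ∎

## Appendix B: Proofs of the negative results

**Proof of Proposition 4.1.** Let $\Theta=(-1,1)$ and $M=N$. Let $P_\circ$ be a symmetric law on the integers with $P_\circ(|x|\ge k)=1/\log k$ for $k\ge3$. Add one extra point $\dagger$ to the sample space, and use the reference measure $P_\circ+\delta_\dagger$. Set

$$
p_\theta(x):=\tfrac12\exp\{g_\theta(x)-\theta^2/2\},\qquad x\in\mathbb Z,
$$

and put the remaining mass on $\dagger$. In both models below, $g_\theta(x)$ is odd in $x$ and satisfies $|g_\theta(x)|\le|\theta|/2$. As a function of $\theta$, it is smooth, vanishes near zero, and is Lipschitz uniformly in $x$. Hence (i), (ii′), (iii), (iv) and (vi) hold, with

$$
\theta_\circ=0,\quad J=1,\quad I=0,\quad\Delta_N=0,\quad r_u=g_u,\quad Q=\mathcal N(0,1).
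$$

For part 1, take $g=0$ and $\pi_0(\theta)=|\theta|$. Then $Q_N$ has density proportional to $|h|e^{-h^2/2}$ on $|h|<N^{1/2}$. So (v′) holds, and the limit is not normal.

For part 2, take the uniform prior.

*Construction.* Put $\xi_k(x):=\operatorname{sign}(x)\mathbf 1(|x|\ge k)$ and $A_{N,k}:=\sum_{n\le N}\xi_k(X_n)$. Note that $\xi_k$ has mean zero and variance $1/\log k$. Let $N_2=1$. For $k\ge3$, use the central limit theorem to choose $N_k\ge4N_{k-1}^2$ so large that, with $W\sim\mathcal N(0,1)$,

$$
\Pr\big(A_{N_k,k}-A_{N_{k-1},k}\ge N_k^{1/2}\big)\ge\tfrac12\Pr\big(W\ge\sqrt{\log k}\big)=k^{-1/2+o(1)}.
$$

These events are independent. Writing $b_k:=N_k^{-1/2}$, the second Borel–Cantelli lemma shows that, almost surely,

$$
b_kA_{N_k,k}\ge\tfrac12\quad\text{for infinitely many }k. \tag{8}
$$

Fix a smooth nonzero function $\psi:\mathbb R\to[0,\frac12]$ that vanishes outside $(1,2)$, and define

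$$
g_\theta(x):=\sum_{k\ge3}\xi_k(x)\,b_k\,\psi(\theta/b_k).
$$

The intervals $(b_k,2b_k)$ are disjoint, and the sum is finite for each $x$. So $g$ has the properties listed above. In the notation of Appendix A, $\Lambda$ has density proportional to $e^{R(h)-h^2/2}$ on $|h|<N^{1/2}$, and $R(h)=0$ for $h\le0$.

*Condition (v′) holds.* Let $\lambda:=(b_k\log k)/4\le1$. Since $\cosh\lambda-1\le\lambda^2$, the process $\exp(\lambda A_{N,k}-N\lambda^2/\log k)$ is a supermartingale in $N$, starting at one. If $A_{N,k}>Nb_k/2$ for some $N\ge36N_k$, the process exceeds $k^2$. By the maximal inequality for nonnegative supermartingales, this has probability at most $k^{-2}$.

Apply the first Borel–Cantelli lemma, and use the strong law for the finitely many exceptional $k$. Almost surely, for all large $N$,

$$
A_{N,k}\le Nb_k/2\quad\text{for every }k\text{ with }N\ge36N_k .
$$

For such $N$, let $h=N^{1/2}\theta$ with $|h|\ge12$. If $\theta\in(b_k,2b_k)$, then $N\ge36N_k$, so $N\mathbb P_Ng_\theta\le Nb_k^2/4\le h^2/4$. If $\theta$ lies in none of these intervals, then $g_\theta=0$. Since $|g_\theta|\le|\theta|/2$, Hoeffding's lemma gives

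$$
\mathbb E^*e^{R(h)}=(\mathbb P_Ne^{g_\theta})^N\le\exp(N\mathbb P_Ng_\theta+h^2/8)\le e^{3h^2/8}.
$$

The normalizing constant of $\Lambda$ is at least $\int_{-1}^0e^{-h^2/2}dh\ge\frac12$. Therefore $Q_N(|h|>C)\le2\int_{|h|>C}e^{-h^2/8}dh$ for every $C\ge12$, which proves (v′).

*The conclusion fails.* Take $N=N_k$, with $k\to\infty$ along the sequence in (8). For $h\in[1,2]$, we have $R(h)=A^*\psi(h)$, where $A^*:=b_k\sum_j\xi_k(X_j^*)$. Given the data, $A^*$ has mean at least $\frac12$ and variance at most $\mathbb P_N\xi_k^2$. This variance tends to zero almost surely, because $\mathbb P_N\xi_k^2\le\mathbb P_N\xi_i^2\to1/\log i$ for each fixed $i\ge3$ once $k\ge i$.

Thus $A^*\ge\frac14$ with conditional probability tending to one. On that event,

$$
\Lambda[1,2]\ge\rho\,\Lambda[-2,-1],\qquad
\rho:=\frac{\int_1^2e^{\psi(h)/4-h^2/2}\,dh}{\int_1^2e^{-h^2/2}\,dh}>1 .
$$

Hence $Q_N[1,2]\ge\rho\,Q_N[-2,-1]-o(1)$ along this subsequence. This rules out weak convergence to $\mathcal N(0,1)$. ∎

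**Proof of Proposition 4.2.** Suppose (v′) holds. Then, almost surely, the conditional laws of $N^{1/2}(\vartheta^*-\theta_\circ)$ form a tight sequence. By Theorem 3.1(a), $Q_N\to Q$ almost surely along some deterministic subsequence. The two laws differ by the shift $\Delta_N$, so $\Delta_N$ is almost surely bounded along that subsequence.

On the other hand, since $I\ne0$, the central limit theorem gives, for every $L>0$ and along the same subsequence,

$$
\Pr\big(\limsup\|\Delta_N\|\ge L\big)\ge\limsup\Pr(\|\Delta_N\|>L)>0 .
$$

The event on the left is a tail event, so it has probability one by Kolmogorov's zero–one law. Since $L$ is arbitrary, this is a contradiction. ∎
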